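\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hW}{\widehat{W}}
\DeclareMathOperator{\diag}{diag}

\title{Limits of Line Graphs Beyond the Square-Degree Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study limits of line graphs when the original graphs have arbitrary density.
Kandanaarachchi and Ong showed that line graphs are dense exactly when the original graphs have the \textit{square-degree property}. Every other converging sequence of line graphs has the zero graphon.
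We normalize each line graph by its own number of edges and take limits of its quotients.
The square-degree property is still necessary for the limit to be an integrable graphon. However, two explicit families of limits exist without it, and we determine exactly which sequences converge to each of them.
The first family records the hubs and covers power-law degree sequences with infinite variance.
The second is indexed by graphons $W$: the line graphs converge to the limit indexed by $W$ if and only if the normalized original graphs converge to $W$ in the cut metric.
This is a Whitney theorem for graph limits. In particular, the line graph limit of a converging dense sequence determines its graphon up to scaling.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we ask how much of a graph sequence survives in the limit of its line graphs. The line graph $L(G)$ has the edges of $G$ as its vertices, and two of them are adjacent when they have a common end. For a graph with degrees $d_v$, put
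\[
\kappa=\frac{\sum_v d_v^2}{\left(\sum_v d_v\right)^2}\,.
\]
A sequence $\{G_n\}_n$ has the square-degree property $Sq$ if $\liminf\kappa_n>0$. The main theorem of \citet[Theorem 3.6]{KO24} says that the line graphs $H_n=L(G_n)$ of a sparse sequence are dense if and only if $Sq$ holds. Their classification of converging sequences follows from it: the graphon of $\{H_n\}_n$ is non-zero under $Sq$ and zero otherwise. Thus the line graphs of all dense sequences, and of many sparse ones, receive the same limit.

Our starting point is that the line graph operation itself loses almost nothing, since by \citet{Wh32} a connected graph with more than three edges is determined by its line graph. The loss comes from measuring $H_n$ against the complete graph. We therefore divide by the number of edges of $H_n$ and use quotient convergence \citep{BCCZ18}, which is meaningful at every density. The ratio $\kappa$ then takes a second role. It is the side of a pixel in a canonical graphon $\hW_G$ of the original graph.

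\begin{figure}[!ht]
\centering
\begin{tikzpicture}[level distance=2cm, sibling distance=5.1cm,
 every node/.style={rectangle, rounded corners, draw, align=center, font=\small}]
\node {$\{G_n\}_n$}
 child {node {$Sq$ holds and the\\ largest degrees converge}
   child {node {clique limit $C(\bm s,\lambda)$, $\lambda>0$\\ a graphon}}}
 child {node {$Sq$ fails, but converging\\ hubs carry $\sum d_v(d_v-1)$}
   child {node {clique limit $C(\bm s,0)$\\ not a graphon}}}
 child {node {$\hW_{G_n}\to W$,\\ e.g.\ dense graphs}
   child {node {line limit $\Lambda(W)$\\ not a graphon}}};
\end{tikzpicture}
\caption{Conditions on $\{G_n\}_n$ (middle row) and limits of the line graphs (bottom row). In each column the two are equivalent. The classical graphon of the line graphs is zero in the second and third columns.}
\label{fig:results}
\end{figure}

Figure~\ref{fig:results} displays our main result. Let $\{G_n\}_n$ be any graph sequence whose line graphs have $\sigma_n^2/2\to\infty$ edges. Let $m_n$ be the number of edges of $G_n$ and $d_{(i)}$ its $i$th largest degree. With the limit objects defined in Section~\ref{sec:families}, we prove the following.
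\begin{enumerate}
\item $H_n$ converges to the clique limit $C(\bm s,\lambda)$ if and only if $d_{(i)}/\sigma_n\to s_i$ for all $i$ and $\sigma_n/m_n\to\lambda$ (Theorem~\ref{thm:clique}).
\item $H_n$ converges to an integrable graphon if and only if $Sq$ holds and $d_{(i)}/m_n$ converges for all $i$ (Theorem~\ref{thm:sq}).
\item For every normalized graphon $W$, $H_n$ converges to the line limit $\Lambda(W)$ if and only if $\hW_{G_n}\to W$ in the cut metric (Theorem~\ref{thm:whitney}).
\end{enumerate}
The second statement extends the theorem of Kandanaarachchi and Ong from dense limits to rescaled, possibly unbounded, graphon limits. The other two describe what happens where that theorem gives zero. The third is the principal result. Its ``only if'' part assumes nothing about the density, degrees or regularity of $G_n$.

Section~\ref{sec:notation} contains definitions and related work. Section~\ref{sec:hubs} proves the first two statements, and Sections~\ref{sec:forward} and~\ref{sec:converse} prove the two directions of the third. In Section~\ref{sec:examples} we apply the results to dense graphs, Erd\H{o}s--R\'enyi graphs, power-law graphs and mixture graphs. Section~\ref{sec:questions} discusses sequences that belong to neither family.

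\section{Notation and Preliminaries}\label{sec:notation}

All graphs are finite and simple, and all sets and functions are measurable. We write $[k]=\{1,\dots,k\}$. Vectors and matrices carry the entrywise $\ell^1$ norm, and convergence of sets of them refers to the Hausdorff distance.

\subsection{Line graphs and graph sequences}

For a graph $G$ with $m$ edges let
\[
D=2m\kappa=\frac{\sum_v d_v^2}{2m}\,,\qquad \sigma^2=\sum_v d_v(d_v-1)=2m(D-1)\,.
\]
Then $\sigma^2$ is the number of ordered pairs of adjacent vertices in $L(G)$, and
\begin{equation}\label{eq:density}
\sigma^2/m^2=4\kappa-2/m\,.
\end{equation}
Two independent uniformly random edges of $G$ share a vertex with probability at most $\sum_v(d_v/m)^2=4\kappa$.

Throughout, $\{G_n\}_n$ is a graph sequence with $\sigma_n\to\infty$, and $H_n=L(G_n)$. As $\sigma_n\le m_n$, we also have $m_n\to\infty$. The index $n$ need not be the number of vertices, and we often omit it.

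\subsection{Quotients}

\begin{definition}[\bf Quotients]
The quotient of a colouring $V(H)\to[k]$ is the pair $(\alpha,\beta)$, where $\alpha_a$ is the fraction of vertices with colour $a$ and $\beta_{ab}$ is the fraction of ordered adjacent pairs with colours $(a,b)$. The set of these quotients is $Q_k(H)$. Given sets $Q=(Q_k)_{k\ge1}$, we write $H_n\to Q$ if $Q_k(H_n)\to Q_k$ for every $k$.
\end{definition}

Colourings need not be proper, and we regard $\alpha$ and $\beta$ as probability distributions. An \textit{integrable graphon} is a symmetric $U:[0,1]^2\to[0,\infty)$, which we scale to have integral $1$. Its set $Q_k(U)$ consists of the pairs
\[
\alpha_a=\int\rho_a\,,\qquad \beta_{ab}=\iint\rho_a(x)\rho_b(y)U(x,y)\,dx\,dy\,,
\]
where $\rho_1,\dots,\rho_k\ge0$ are functions with sum $1$.

A colouring of $L(G)$ is an edge colouring of $G$. If $p_v$ is the distribution of the colours on the edges at $v$, then
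\begin{equation}\label{eq:beta}
\beta=\frac1{\sigma^2}\sum_v\left(d_v^2\,p_v\otimes p_v-d_v\diag p_v\right).
\end{equation}
The term of $v$ is a non-negative matrix of total mass $\omega_v:=d_v(d_v-1)/\sigma^2$.

\subsection{Normalized graphons}\label{sec:graphons}

A \textit{kernel} is a symmetric integrable function $X:\R_+^2\to[0,\infty)$. Its degree function is $f_X(x)=\int X(x,y)\,dy$. The cut norm and cut metric are
\[
\|X\|_\square=\sup_{S,T\subseteq\R_+}\Big|\int_{S\times T}X\Big|\,,\qquad
\delta_\square(X,Y)=\inf_\varphi\|X^\varphi-Y\|_\square\,,
\]
where $X^\varphi(x,y)=X(\varphi(x),\varphi(y))$ and $\varphi$ ranges over the measure preserving bijections of $\R_+$.

\begin{definition}[\bf Normalized graphons]
A kernel $W$ is a normalized graphon if $\int f_W=\int f_W^2=1$. We denote the set of normalized graphons by $\cW$.
\end{definition}

A non-zero kernel $X$ with $f_X\in L^2$ is brought into $\cW$ by exactly one scaling of its domain and its values:
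\begin{equation}\label{eq:normalize}
\widehat X(x,y)=bX(x/a,y/a)\,,\qquad a=\frac{\int f_X^2}{(\int f_X)^2}\,,\qquad b=\frac1{a^2\int f_X}\,.
\end{equation}

\begin{definition}[\bf Canonical graphon]
Label the vertices of $G$ by distinct positive integers, and give $v$ the interval $J_v=[(v-1)\kappa,v\kappa)$. The canonical graphon $\hW_G$ equals $1/(2m\kappa^2)$ on $J_u\times J_v$ when $uv\in E(G)$, and $0$ elsewhere.
\end{definition}

The degree function of $\hW_G$ is $d_v/D$ on $J_v$, so $\hW_G\in\cW$. The labels do not affect $\delta_\square$. Each $X\in\cW$ defines three probability measures,
\[
d\eta_X=X\,dx\,dy\,,\qquad d\pi_X=f_X\,dx\,,\qquad d\nu_X=f_X^2\,dx\,.
\]
For $X=\hW_G$ we identify $v$ with $J_v$. Then $\eta_X$ is uniform on the oriented edges, $\pi_X(v)=d_v/2m$, $\nu_X(v)=d_v^2/(2mD)$ and $\sum_v\pi_X(v)^2=\kappa$.

\subsection{Two families of line graph limits}\label{sec:families}

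\begin{definition}[\bf Clique limits]
Let $s_1\ge s_2\ge\dots\ge0$ and $\lambda\ge0$ satisfy $\sum_i s_i^2=1$ and $\sum_i\lambda s_i\le1$. The set $C_k(\bm s,\lambda)$ consists of the pairs
\[
\alpha=\sum_{i\ge1}\lambda s_i\,p_i+\Big(1-\sum_{i\ge1}\lambda s_i\Big)p_0\,,\qquad
\beta=\sum_{i\ge1}s_i^2\,p_i\otimes p_i\,,
\]
where $p_0,p_1,\dots$ are probability distributions on $[k]$.
\end{definition}

This set is compact, being a continuous image of a product of simplices.

\begin{definition}[\bf Line limits]
A \textit{splitting} of $W\in\cW$ is a decomposition $W=w_1+\dots+w_k$ into kernels. With $g_a=f_{w_a}$, its quotient is
\[
\alpha_a=\int g_a\,,\qquad \tilde\beta_{ab}=\int g_ag_b\,.
\]
The set $\Lambda_k(W)$ is the closure of the set of these quotients.
\end{definition}

An edge colouring of $G$ gives both a quotient $(\alpha,\beta)$ of $L(G)$ and a splitting of $\hW_G$. The two have the same $\alpha$, and by \eqref{eq:beta}
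\begin{equation}\label{eq:tilde}
\tilde\beta=(1-1/D)\beta+(1/D)\diag\alpha\,,\qquad\text{so}\qquad\|\tilde\beta-\beta\|_1\le2/D\,.
\end{equation}

\subsection{Related work}

\subsubsection{Graphons of line graphs}
\citet[Theorem 8.3]{Ja16} proved that the classical limits of line graphs are the disjoint clique graphons. \citet{KO24} showed that such a limit is non-zero exactly under $Sq$, and \citet{KO25} related $Sq$ to the maximum degree and introduced mixture graphs. \citet[Lemma 4]{HR26} show, for bipartite sequences with $Sq$, that convergence of $(d_{(i)}/m)_i$ gives convergence of the line graphs to the corresponding clique graphon. These works concern $\lambda>0$, and we do not claim that case of Lemma~\ref{lem:hubs} as new. They do not distinguish between sequences with $\kappa_n\to0$ through their line graph limits.

\subsubsection{Limits of sparse graphs}
Quotient convergence comes from \citet{BCLSV12} for dense graphs, and we use the sparse version of \citet{BCCZ18}. Their Theorem 2.10 states that, for graphs of growing order and an integrable graphon $U$, convergence to $Q(U)$ is equivalent to cut metric convergence to $U$ of the empirical graphons divided by their integrals. \citet{KLS19} represent the limits for a closely related notion by measures on the square, which may be singular. Graphons on $\R_+^2$ are developed by \citet{BCCH18}. These theories compare different descriptions of one sequence, whereas we compare the quotients of $L(G_n)$ with the cut limit of $G_n$.

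Our proofs use only standard analysis and probability, but several ideas are borrowed. Lemma~\ref{lem:centre} is a weighted form of the star-or-triangle alternative behind Whitney's theorem. Power sums are used to identify clique sizes as in \citet[Lemma 7.2]{Ja16}. Lemma~\ref{lem:label} adapts the passage from quotients to the cut metric in \citet{BCLSV12,BCCZ18}, and the use of a general strictly convex function follows \citet{DH19}. For dense graphs, edge colourings were transferred from a limit to a converging sequence by \citet{LV13}; Lemma~\ref{lem:forward} transfers the coloured degrees at any density.

\section{Graphs with hubs have clique limits}\label{sec:hubs}

\subsection{Pair colourings}

We encode vertex partitions of $G$ as colourings of $L(G)$. Given $c:V(G)\to[N]$, the \textit{pair colouring} gives the edge $uv$ the colour $\{c(u),c(v)\}$. Thus the colours are the subsets of $[N]$ of size one or two. In the same way, a map $c:\R_+\to[N]$ defines the \textit{pair splitting} $w_a(x,y)=W(x,y)\one[\{c(x),c(y)\}=a]$ of $W$.

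Let $\cI$ be the set of pairs of colours $(a,b)$ with $a\cap b\neq\emptyset$. Let $\cB$ be the set of \textit{bad} pairs, those with $a=b$ or $a\cap b=\emptyset$. If $(a,b)\notin\cB$, then $a\cap b$ has exactly one element, which we call $\zeta(a,b)$. On $\cB$ we set $\zeta=0$.

\begin{lemma}\label{lem:centre}
Let $p$ be a distribution on the colours, and let $\theta=(p\otimes p)(\cB)$. Let $u\in[N]$ be the first element maximizing $p\{a:u\in a\}$, which we call the \textit{centre} of $p$. Then
\[
p\{a:u\notin a\}\le3\theta\qquad\text{and}\qquad(p\otimes p)\{\zeta\ne u\}\le7\theta\,.
\]
\end{lemma}
\begin{proof}
The second bound follows from the first by a union bound. For the first we may assume $\theta<1/3$, and it suffices to find any element that satisfies it. By averaging, some colour $a_0$ has $p\{a:(a,a_0)\in\cB\}\le\theta$. If $a_0$ is a singleton, its element works.

Suppose $a_0=\{i,j\}$. Let $y$ be the mass of the colours containing $i$ but not $j$, and $z$ the mass of those containing $j$ but not $i$. Then $y+z\ge1-\theta$. A colour of the first kind and a colour of the second kind are disjoint unless they are $\{i,l\}$ and $\{j,l\}$ for some $l\notin a_0$. As
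\[
2\sum_{l\notin a_0}p_{\{i,l\}}\,p_{\{j,l\}}\le\sum_ap_a^2\,,
\]
we obtain $2yz\le\theta$. If $y\ge z$, say, then $y\ge1/3$, so $z\le3\theta/2$ and $y\ge1-3\theta$.
\end{proof}

\subsection{Convergence to clique limits}

In the rest of this section the vertices are numbered $1,2,\dots$ in order of decreasing degree, and $d_{(i)}=0$ beyond the last vertex.

\begin{lemma}\label{lem:hubs}
Let $C(\bm s,\lambda)$ be a clique limit. If $d_{(i)}/\sigma\to s_i$ for every $i$ and $\sigma/m\to\lambda$, then $H_n\to C(\bm s,\lambda)$.
\end{lemma}
\begin{proof}
Fix $k$ and $\varepsilon>0$, and choose $r$ with $s_r>0$ and $\sum_{i>r}s_i^2\le\varepsilon$. Call the first $r$ vertices hubs. At most $r^2$ edges join two hubs. For an edge colouring let $p_0$ be the colour distribution on the edges that avoid the hubs, chosen arbitrarily if there are none. Using \eqref{eq:beta}, we have, uniformly over colourings,
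\begin{equation}\label{eq:hubs}
\begin{gathered}
\alpha=\sum_{i=1}^r\lambda s_ip_i+\Big(1-\sum_{i=1}^r\lambda s_i\Big)p_0+o(1)\,,\\
\Big\|\beta-\sum_{i=1}^rs_i^2\,p_i\otimes p_i\Big\|_1\le\varepsilon+o(1)\,.
\end{gathered}
\end{equation}
Taking $p_i=p_0$ for $i>r$ gives a point of $C_k(\bm s,\lambda)$ within $2\varepsilon+o(1)$ of $(\alpha,\beta)$.

Conversely, every point of $C_k(\bm s,\lambda)$ satisfies \eqref{eq:hubs} once $p_0$ is replaced by a suitable convex combination of $p_0,p_{r+1},p_{r+2},\dots$. The hub degrees tend to infinity, so we can colour the edges at hub $i$ in proportions $p_i+o(1)$. We colour the remaining edges in proportions $p_0$, up to rounding. The resulting quotient is within $2\varepsilon+o(1)$ of the given point.
\end{proof}

\begin{theorem}\label{thm:clique}
Let $C(\bm s,\lambda)$ be a clique limit. Then $H_n\to C(\bm s,\lambda)$ if and only if $d_{(i)}/\sigma\to s_i$ for every $i$ and $\sigma/m\to\lambda$.
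\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:hubs}. Suppose $H_n\to C(\bm s,\lambda)$. By compactness it suffices to take a subsequence with $d_{(i)}/\sigma\to y_i$ for all $i$ and $\sigma/m\to\lambda'$, and to show that $\bm y=\bm s$ and $\lambda'=\lambda$. Fix an integer $h\ge2$. As $\omega_i\to y_i^2$ and $\omega_i\le1/i$, we have $\sum_v\omega_v^h\to\sum_iy_i^{2h}$.

\begin{enumerate}
\item We show $\sum y_i^{2h}\le\sum s_i^{2h}$. The set $C_{r+1}(\bm s,\lambda)$ has a point whose matrix is diagonal, with entries $s_1^2,\dots,s_r^2$ and $t_r=\sum_{i>r}s_i^2$. Take edge colourings of $G_n$ whose quotients tend to this point. By \eqref{eq:beta}, if $y_i>0$ then all but an $o(1)$ fraction of the edges at $i$ have one colour, so $i$ contributes $y_i^2-o(1)$ to one diagonal entry. Hence, for every $j$,
\[
\sum_{i\le j}y_i^{2h}\le\lim_n\sum_a\beta_{aa}^h\le\sum_is_i^{2h}+t_r^h\,.
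\]
Now let $j,r\to\infty$.

\item We show the reverse inequality. Choose $c:V(G_n)\to[N]$ uniformly at random. Let $(\alpha,\beta)$ be the quotient of its pair colouring, and $\mu$ the law of $c(v)$ for $v\sim\omega$. Distinct edges $vu$ and $vw$ give a bad pair exactly when $c(u)=c(w)$, so $\E\beta(\cB)=1/N$. The quantity $\sum_u\mu_u^h-\sum_v\omega_v^h$ is the probability that $h$ independent samples from $\omega$ have the same value of $c$ without all being equal, so its expectation is at most $1/N$. Fix $c$ for which both quantities are at most $2/N$. The law of $\zeta$ under $\beta$ is then within $2/N$ of $\mu$ in total variation.

By hypothesis $\beta$ is within $o(1)$ of some $\beta'=\sum s_i^2\,p'_i\otimes p'_i$. Let $u_i$ be the centre of $p'_i$ and put $\mu'=\sum s_i^2\delta_{u_i}$. By Lemma~\ref{lem:centre}, the law of $\zeta$ under $\beta'$ is within $7\beta'(\cB)\le14/N+o(1)$ of $\mu'$. Thus $\mu$ and $\mu'$ are within $16/N+o(1)$, and
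\[
\sum_is_i^{2h}\le\sum_u(\mu'_u)^h\le\sum_v\omega_v^h+\frac{2+16h}N+o(1)\,.
\]
Let $n\to\infty$ and then $N\to\infty$.
\end{enumerate}

The power sums of $\bm y$ and $\bm s$ therefore agree for all $h\ge2$. Taking $2h$-th roots and letting $h\to\infty$ gives $y_1=s_1$, and induction gives $\bm y=\bm s$. The inequality $\sum_{i\le r}d_{(i)}\le m+r^2$ gives $\sum\lambda's_i\le1$, so $C(\bm s,\lambda')=C(\bm s,\lambda)$ by Lemma~\ref{lem:hubs}. Finally, the least value of $\alpha_1$ among the points of $C_2(\bm s,\lambda)$ with $\beta_{11}=1$ is $\sum\lambda s_i$. Hence $\lambda'=\lambda$.
\end{proof}

Every clique limit occurs. Take disjoint stars with $\lfloor ns_i\rfloor$ edges, and add isolated edges so that $n/m\to\lambda$.

\subsection{Integrable graphon limits require the square-degree property}

\begin{theorem}\label{thm:sq}
There is an integrable graphon $U$ with $H_n\to Q(U)$ if and only if $Sq$ holds and $z_i=\lim d_{(i)}/m$ exists for every $i$. In that case we can take
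\[
U=\|\bm z\|_2^{-2}\sum_i\one_{A_i\times A_i}\,,
\]
where the $A_i\subseteq[0,1]$ are disjoint and $|A_i|=z_i$.
\end{theorem}
\begin{proof}
Suppose $Sq$ holds and the limits $z_i$ exist. As above, $\sum z_i\le1$. Since $d_{(i)}/m\le2/i$, dominated convergence gives $\sigma/m\to\lambda:=\|\bm z\|_2$, and $\lambda>0$ by \eqref{eq:density}. Lemma~\ref{lem:hubs} gives $H_n\to C(\bm z/\lambda,\lambda)$. This limit equals $Q(U)$, as one sees by taking $p_i$ to be the average of $(\rho_a)_a$ over $A_i$, and $p_0$ its average over the rest of $[0,1]$.

Conversely, let $H_n\to Q(U)$, and suppose $\kappa_n\to0$ along a subsequence. The pair colouring of a uniformly random $c:V(G_n)\to[N]$ has $\beta(\cI)=1$ and $\E(\alpha\otimes\alpha)(\cI)\le4\kappa_n+4/N$. On the other hand, every quotient of $U$ satisfies
\[
\beta(\cI)\le T\,(\alpha\otimes\alpha)(\cI)+\int(U-T)_+\qquad\text{for all }T>0\,.
\]
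Hence $1\le4T/N+\int(U-T)_+$ for all $N$ and $T$, which is impossible. So $Sq$ holds. The first paragraph now applies to a subsequence and shows that the limit is a clique limit $C(\bm s,\lambda)$. By Theorem~\ref{thm:clique}, $d_{(i)}/m\to\lambda s_i$ along the whole sequence.
\end{proof}

\section{Converging graphs have converging line graphs}\label{sec:forward}

In this section and the next we fix $W\in\cW$. We write $f,\eta,\pi,\nu$ for its degree function and measures, and $f_n,\eta_n,\pi_n,\nu_n$ for those of $\hW_n=\hW_{G_n}$.

\subsection{Diffuse sequences and vertex profiles}

The measure $\eta$ is absolutely continuous with respect to $\pi\otimes\pi$. Hence
\[
\psi(\delta):=\sup\{\eta(A):(\pi\otimes\pi)(A)\le\delta\}
\]
tends to $0$ with $\delta$. For disjoint sets $S_j$ with $\pi(S_j)\le\delta$ we have $\sum\pi(S_j)^2\le\delta$, and so
\begin{equation}\label{eq:small}
\sum_j\eta(S_j\times S_j)\le\psi(\delta)\,.
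\end{equation}

\begin{definition}[\bf Diffuse sequences]\label{def:diffuse}
The sequence $\{G_n\}_n$ is diffuse if $\kappa_n\to0$ and for every $\varepsilon>0$ there is $\delta>0$ with the following property. For each fixed $r$ and all large $n$, any disjoint $S_1,\dots,S_r\subseteq V(G_n)$ with $\pi_n(S_j)\le\delta$ satisfy $\sum_j\eta_n(S_j\times S_j)\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:D}
If $\{G_n\}_n$ is diffuse, then $D_n\to\infty$.
\end{lemma}
\begin{proof}
Suppose $D_n\le M$ along a subsequence. As $\sum_{uv\in E}(d_u+d_v)=2mD$, at least $m/2$ edges have $d_u+d_v\le4M$. Choosing greedily, we find a matching of at least $m/(8M)$ such edges. Divide it into $r$ nearly equal groups, with vertex sets $S_1,\dots,S_r$. For $m\ge r$ we have $\pi_n(S_j)\le4M/r$, while $\sum_j\eta_n(S_j\times S_j)\ge1/(8M)$. For large $r$ this contradicts Definition~\ref{def:diffuse}.
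\end{proof}

Both directions of the main theorem pass through the following statistics.

\begin{definition}[\bf Vertex profiles]
For $X\in\cW$, the profile of a partition $(V_1,\dots,V_q)$ consists of the numbers $\eta_X(V_i\times V_j)$ and $\nu_X(V_i)$. Let $R_q(W)$ be the set of profiles of partitions of $\R_+$, and let $R_q(G)$ be the set of profiles in $\hW_G$ of partitions of $V(G)$. Empty parts are allowed. We say \textit{the profiles converge} if $R_q(G_n)\to R_q(W)$ for every $q$.
\end{definition}

A profile also determines $\pi_X(V_i)=\sum_j\eta_X(V_i\times V_j)$.

\begin{lemma}\label{lem:cutprofile}
If $\delta_\square(\hW_n,W)\to0$, then the profiles converge.
\end{lemma}
\begin{proof}
In this proof we rearrange $\hW_n$ so that $\|\hW_n-W\|_\square\to0$. Each $J_v$ becomes some set of measure $\kappa_n$. We have $\|f_n-f\|_1\le2\|\hW_n-W\|_\square\to0$. As $\int f_n^2=\int f^2$, Scheff\'e's lemma gives
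\begin{equation}\label{eq:scheffe}
\|f_n-f\|_2^2\le\|f_n^2-f^2\|_1\to0\,.
\end{equation}
So every partition of $\R_+$ into $q$ parts has the same profile in $\hW_n$ and in $W$, up to a uniform $o(1)$. In particular $R_q(G_n)$ lies within $o(1)$ of $R_q(W)$.

Next we show $\kappa_n\to0$. Choose $t>0$ such that $A=\{f>2t\}$ has $\eta(A\times A)>0$, and let $B_n=\{f_n>t\}$. If $\kappa_n\ge\kappa_0>0$ along a subsequence, then $B_n$ consists of at most $1/(t\kappa_0)$ vertices, so $\eta_n(B_n\times B_n)\to0$. On $A\setminus B_n$ we have $f_n\le f-f_n$. Thus
\[
\eta_n(A\times A)\le\eta_n(B_n\times B_n)+2\|f_n-f\|_1\to0\,,
\]
a contradiction. Therefore $\kappa_n\to0$, and \eqref{eq:scheffe} gives $\max_v\nu_n(v)\to0$.

Given a partition of $\R_+$, independently put each vertex $v$ in the part of a uniformly random point of $J_v$. The expected profile is that of the given partition in $\hW_n$. The $\eta$-entries have variance at most $4\kappa_n$, and the $\nu$-entries have variance at most $\max_v\nu_n(v)$. So $R_q(W)$ lies within $o(1)$ of $R_q(G_n)$.
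\end{proof}

\subsection{From profiles to the cut norm}

Let $\Phi(t)=1/(1+t)$. For an integrable random variable $Z\ge0$ and a conditional expectation $Y$ of $Z$, define the \textit{gap} to be $\E\Phi(Z)-\E\Phi(Y)$. As $\E[\Phi'(Y)(Z-Y)]=0$,
\[
\E\Phi(Z)-\E\Phi(Y)=\E\,\frac{(Z-Y)^2}{(1+Z)(1+Y)^2}\,.
\]
If $Z$ ranges over a uniformly integrable family, then so does $Y$. A vanishing gap then forces $Z-Y\to0$ in probability, and hence in mean. Thus, within such a family,
\begin{equation}\label{eq:gap}
\E\Phi(Z)-\E\Phi(Y)\to0\quad\Longrightarrow\quad\E|Z-Y|\to0\,.
\end{equation}

\begin{lemma}\label{lem:label}
If the profiles converge, then $\{G_n\}_n$ is diffuse, and the vertices can be labelled so that $\|\hW_n-W\|_\square\to0$.
\end{lemma}
\begin{proof}
For every $q$ there is a partition of $\R_+$ into parts of $\pi$-measure $1/q$. Hence $\kappa_n\le\max_v\pi_n(v)\to0$. Disjoint vertex sets $S_1,\dots,S_r$ with $\pi_n(S_j)\le\delta$ can be matched in $W$ up to $o(1)$, so \eqref{eq:small} gives $\sum\eta_n(S_j\times S_j)\le\psi(2\delta)+o(1)$. Thus the sequence is diffuse.

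Let $K=d\eta/d(\pi\otimes\pi)$, and note that $f=d\nu/d\pi$. For a finite partition $P$, let $K_P$ and $f_P$ be the conditional expectations on its cells under $\pi\otimes\pi$ and $\pi$. In terms of the profile of $P$,
\[
\E\Phi(K_P)=\sum_{i,j}\frac{(\pi_i\pi_j)^2}{\pi_i\pi_j+\eta_{ij}}\,,\qquad
\E\Phi(f_P)=\sum_i\frac{\pi_i^2}{\pi_i+\nu_i}\,.
\]
Here and below $0/0=0$. Both expressions are continuous functions of the profile.

For an integer $\ell$, let $P=(I_0,I_1,\dots,I_q)$ consist of $I_0=[\ell,\infty)$ and the dyadic intervals of length $2^{-\ell}$ in $[0,\ell)$. Put
\[
K_{ij}=\frac{\eta(I_i\times I_j)}{\pi(I_i)\pi(I_j)}\,,\qquad
u_i=\frac{\nu(I_i)}{\pi(I_i)}\,,\qquad
t_i=\frac{\pi(I_i)}{|I_i|}\quad(t_0=0)\,.
\]
As $\ell\to\infty$, martingale convergence gives $K_P\to K$ in $L^1(\pi\otimes\pi)$ and $f_P\to f$ in $L^1(\pi)$. Also $\bar f:=\sum t_i\one_{I_i}\to f$ in $L^1(\R_+)$. For each $\ell$, choose partitions $P_n=(V_0,\dots,V_q)$ of $V(G_n)$ whose profiles tend to that of $P$. Put $F_{i,n}=f_n\one_{V_i}$ and $F_i=f\one_{I_i}$. We call a non-negative quantity \textit{negligible} if its $\limsup$ as $n\to\infty$ tends to $0$ as $\ell\to\infty$. The symbol $o(1)$ refers to $n\to\infty$ with $\ell$ fixed.

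\medskip\noindent\textit{Step 1: $\|\hW_n-\sum K_{ij}F_{i,n}\otimes F_{j,n}\|_\square$ is negligible.}
This norm does not depend on the labels. It equals
\begin{equation}\label{eq:disc}
\Big|\eta_n(S\times T)-\sum_{i,j}K_{ij}\,\pi_n(S\cap V_i)\,\pi_n(T\cap V_j)\Big|
\end{equation}
for some vertex sets $S$ and $T$. Refine $P_n$ by $S$ and $T$, and match the resulting profile in $W$ up to $o(1)$. This gives a partition $P'=(I'_0,\dots,I'_q)$ of $\R_+$ and sets $S',T'$, all depending on $n$. The profile of $P'$ tends to that of $P$, so the gap of $K_{P'}$ tends to the gap of $K_P$. By \eqref{eq:gap}, $\E|K-K_{P'}|$ is negligible. Moreover, $K_{P'}$ is within $o(1)$ of $\sum K_{ij}\one_{I'_i\times I'_j}$ in $L^1(\pi\otimes\pi)$. Integrating over $S'\times T'$ shows that \eqref{eq:disc} is at most $\E|K-K_{P'}|+o(1)$.

\medskip\noindent\textit{Step 2: $f_n$ is close to $t_i$ on $V_i$.}
For every $t\ge0$, convergence of $R_2(G_n)$ gives
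\[
\int(f_n-t)_+\,d\pi_n=\max_{B\subseteq V(G_n)}\big(\nu_n(B)-t\pi_n(B)\big)\longrightarrow\int(f-t)_+\,d\pi\,.
\]
So the $f_n$ are uniformly integrable under $\pi_n$. The identity $\Phi(z)=1-z+\int_0^\infty\Phi''(t)(z-t)_+\,dt$ and dominated convergence give $\int\Phi(f_n)\,d\pi_n\to\int\Phi(f)\,d\pi$. Hence the gap of $(f_n)_{P_n}$ tends to the gap of $f_P$.

Let $v\sim\pi_n$, and let $i$ be the index of its part. By \eqref{eq:gap}, and because $\nu_n(V_j)-u_j\pi_n(V_j)\to0$ for each $j$, the quantity $\E|f_n(v)-u_i|$ is negligible. As $n\to\infty$, the law of $(u_i,t_i)$ tends to the law of $(f_P,\bar f)$ under $\pi$. As $\ell\to\infty$, both $f_P$ and $\bar f$ tend in $\pi$-probability to $f$, which is positive $\pi$-almost surely. Therefore
\[
e:=\E\min\big(1,|f_n(v)/t_i-1|\big)
\]
is negligible, where the minimum is read as $1$ when $t_i=0$.

\medskip\noindent\textit{Step 3: the labels.}
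Let $A_i=\{v\in V_i:f_n(v)>t_i/2\}$ if $t_i>0$, and $A_i=\emptyset$ otherwise. For $z\ge0$ and $t>0$, checking the cases $z\le t/2$ and $z>t/2$ gives
\[
\big|z-t\one[z>t/2]\big|\le2z\min(1,|z/t-1|)\,.
\]
Thus $\sum_i\|F_{i,n}-t_i\one_{A_i}\|_1\le2e$. For $i\ge1$ we have $\|F_{i,n}\|_1\to t_i|I_i|$, so
\[
\sum_{i\ge1}t_i\big||A_i|-|I_i|\big|\le2e+o(1)\,,
\]
where $|A_i|$ denotes Lebesgue measure. For each $i\ge1$, give as many vertices of $A_i$ as possible labels $v$ with $J_v\subseteq I_i$. Place all remaining vertices in $I_0$. Then $|A_i\triangle I_i|\le\big||A_i|-|I_i|\big|+4\kappa_n$, and so
\[
\sum_i\|F_{i,n}-F_i\|_1\le4e+\|\bar f-f\|_1+o(1)
\]
is negligible. As $\sum_jK_{ij}\pi(I_j)\le1$ for every $i$,
\[
\Big\|\sum K_{ij}F_{i,n}\otimes F_{j,n}-\sum K_{ij}F_i\otimes F_j\Big\|_1\le(2+o(1))\sum_i\|F_{i,n}-F_i\|_1\,.
\]
Finally, $\|\sum K_{ij}F_i\otimes F_j-W\|_1=\E|K_P-K|$ is negligible. Together with Step~1, this shows that the infimum of $\|\hW_n-W\|_\square$ over all labellings is negligible. It does not depend on $\ell$, so it tends to $0$.
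\end{proof}

\subsection{From the cut norm to line limits}

\begin{lemma}\label{lem:forward}
If $\{G_n\}_n$ is diffuse and $\|\hW_n-W\|_\square\to0$, then $H_n\to\Lambda(W)$.
\end{lemma}
\begin{proof}
Fix $k$. For $X\in\cW$ let $\Gamma(X)\subseteq L^1(\R_+)^k$ be the set of degree vectors $(g_1,\dots,g_k)$ of splittings of $X$. This set is convex. For functions $\phi_a$ with $|\phi_a|\le1$, its support function is
\[
h_X(\phi)=\sup_{g\in\Gamma(X)}\sum_a\int\phi_ag_a=\iint X(x,y)\max_a\frac{\phi_a(x)+\phi_a(y)}2\,dx\,dy\,.
\]
Rounding each $\phi_a$ to a multiple of $1/N$ changes $h_X(\phi)$ by at most $1/N$. After rounding, the maximum is constant on each of at most $(2N+1)^{2k}$ product sets. Hence
\[
|h_{\hW_n}(\phi)-h_W(\phi)|\le2/N+(2N+1)^{2k}\|\hW_n-W\|_\square\,.
\]
By the Hahn--Banach theorem the same bound holds for the Hausdorff distance in $L^1$ between $\Gamma(\hW_n)$ and $\Gamma(W)$. This distance therefore tends to $0$.

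The approximations also hold in $L^2$. Indeed, $M_n=\max(f_n,f)$ tends to $f$ in $L^2$ as in \eqref{eq:scheffe}, and for $g\in\Gamma(W)$, $g'\in\Gamma(\hW_n)$ and $T>0$,
\[
\|g_a-g'_a\|_2^2\le T\|g_a-g'_a\|_1+\int_{\{M_n>T\}}M_n^2\,.
\]
All these degree functions have $L^2$ norm at most $1$, so closeness in $L^1$ and $L^2$ implies closeness of the quotients. By Lemma~\ref{lem:D} and \eqref{eq:tilde}, $Q_k(H_n)$ lies within $o(1)$ of $\Lambda_k(W)$.

Conversely, fix $g\in\Gamma(W)$, and choose splittings $(w_{a,n})_a$ of $\hW_n$ whose degree vectors $g^{(n)}$ tend to $g$ in $L^1$ and $L^2$. Let $\mathcal A_n$ be the operator that averages over the intervals $[(j-1)\kappa_n,j\kappa_n)$. It is a contraction in both norms and $\kappa_n\to0$, so $\mathcal A_ng^{(n)}\to g$ in both norms. Colour the edges of $G_n$ independently, giving $uv$ colour $a$ with probability $2m\int_{J_u\times J_v}w_{a,n}$. The degree vector $\hat g$ of this colouring has mean $\mathcal A_ng^{(n)}$, and
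\[
\E\sum_a\|\hat g_a-\mathcal A_ng^{(n)}_a\|_2^2\le\sum_v\frac{\kappa\,d_v}{D^2}=\frac1D\,,\qquad
\operatorname{Var}\int\hat g_a\le\frac1m\,.
\]
By Lemma~\ref{lem:D} and \eqref{eq:tilde} again, the quotient of $g$ is a limit of points of $Q_k(H_n)$. Such quotients are dense in the compact set $\Lambda_k(W)$, which completes the proof.
\end{proof}

\section{The line graph limit determines the graphon}\label{sec:converse}

We now assume only that $H_n\to\Lambda(W)$, and we recover the profiles of $G_n$. The plan is to encode a vertex partition as a pair colouring, carry it across using the quotients, and decode it by taking centres. Decoding can fail in two ways. Vertices of low degree are hardly seen by $\beta$, and both ends of an edge may receive the same centre. We first exclude these.

\subsection{Line limits do not break into small pieces}

\begin{lemma}\label{lem:pieces}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. For any $r$, if a splitting $W=w_0+w_1+\dots+w_r$ has
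\[
\max_{j\ge1}\alpha_j\le\delta\qquad\text{and}\qquad\sum_{j,l\ge1,\ j\ne l}\tilde\beta_{jl}\le\delta\,,
\]
then $\sum_{j\ge1}\alpha_j\le\varepsilon$.
\end{lemma}
\begin{proof}
All indices below run from $1$ to $r$. Let $S_j$ be the set on which $j$ is the first index maximizing $g_j$, and let $b=\sum_jg_j-\max_jg_j$. Pointwise,
\[
\sum_{j\ne l}g_jg_l=\Big(\sum_jg_j\Big)^2-\sum_jg_j^2\ge b\sum_jg_j\ge b^2\,,
\]
so $\int b^2\le\delta$. Using the Cauchy--Schwarz inequality on $[0,\delta^{-1/2}]$ and $b\le f$ elsewhere, we get
\[
\int b\le\delta^{1/4}+\pi\big([\delta^{-1/2},\infty)\big)\,.
\]
Fewer than $\delta^{-1/2}$ indices have $\pi(S_j)>\sqrt\delta$, and they contribute at most $\sqrt\delta$ to $\sum\alpha_j$. For the others we use $\alpha_j\le\eta(S_j\times S_j)+2\int_{S_j^c}g_j$ and \eqref{eq:small}. As $\sum_j\int_{S_j^c}g_j=\int b$, we obtain
\[
\sum_j\alpha_j\le\sqrt\delta+\psi(\sqrt\delta)+2\int b\,,
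\]
which tends to $0$ with $\delta$, uniformly in $r$.
\end{proof}

\begin{lemma}\label{lem:tight}
If $H_n\to\Lambda(W)$, then $\{G_n\}_n$ is diffuse. Moreover, for every $\varepsilon>0$ there is $t>0$ such that $\pi_n\{f_n<t\}\le\varepsilon$ for all large $n$.
\end{lemma}
\begin{proof}
Every quotient of $H_n$ has $\beta_{ab}\le(m/\sigma)^2\alpha_a\alpha_b$. If $\kappa_n\not\to0$, then by \eqref{eq:density} there is a constant $M$ such that $\tilde\beta\le M\,\alpha\otimes\alpha$ for every splitting of $W$. But the pair splitting of a partition into $N$ parts of equal $\pi$-measure has $\tilde\beta(\cI)=1$ and $(\alpha\otimes\alpha)(\cI)\le4/N$. Hence $\kappa_n\to0$.

Fix $\varepsilon>0$. Apply Lemma~\ref{lem:pieces} with $\varepsilon/2$ and decrease the resulting constant. As $H_n\to\Lambda(W)$, we get $\delta\in(0,1)$ such that, for each fixed $r$ and all large $n$, every edge colouring of $G_n$ with colours $0,\dots,r$ satisfies
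\begin{equation}\label{eq:pieces}
\max_{j\ge1}\alpha_j\le\delta\quad\text{and}\quad\sum_{j,l\ge1,\ j\ne l}\beta_{jl}\le\delta
\qquad\Longrightarrow\qquad\sum_{j\ge1}\alpha_j\le\varepsilon\,.
\end{equation}

Given disjoint $S_1,\dots,S_r$ with $\pi_n(S_j)\le\delta$, give colour $j$ to the edges inside $S_j$ and colour $0$ to the rest. Then $\alpha_j=\eta_n(S_j\times S_j)\le\delta$, and $\beta_{jl}=0$ for distinct $j,l\ge1$. So \eqref{eq:pieces} shows that the sequence is diffuse.

Let $B=\{v:d_v<\delta D\}$ and fix $r\ge4/\delta$. As $\max_v\pi_n(v)\le\sqrt{\kappa_n}\to0$, for large $n$ we can divide $V(G_n)$ into $r$ classes of $\pi_n$-measure at most $2/r$. For each edge meeting $B$ choose one end, outside $B$ if possible, and colour the edge by the class of that end. Give the other edges colour $0$. Then $\alpha_j\le4/r\le\delta$ for $j\ge1$. A vertex outside $B$ sees at most one non-zero colour, and $d_v-1\le\delta(D-1)$ on $B$. Therefore
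\[
\sum_{j,l\ge1,\ j\ne l}\beta_{jl}\le\sum_{v\in B}\frac{d_v(d_v-1)}{2m(D-1)}\le\delta\,.
\]
By \eqref{eq:pieces}, $\pi_n(B)\le\sum_{j\ge1}\alpha_j\le\varepsilon$. So $t=\delta$ works.
\end{proof}

\subsection{Recovering vertex partitions from edge colourings}

\begin{lemma}\label{lem:decode}
If $H_n\to\Lambda(W)$, then the profiles converge.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:tight} and~\ref{lem:D}, the sequence is diffuse and $D_n\to\infty$. We treat both inclusions together by letting $(X,Y)$ be either $(W,\hW_n)$ or $(\hW_n,W)$. For $\hW_n$, a partition always means a vertex partition, and a splitting always means one given by an edge colouring. Fix $q$ and $\varepsilon>0$. We show that, for large $n$, the profile of any partition $c_0$ of $X$ into $q$ parts is within $10\varepsilon$ of a profile of $Y$.

Choose $\delta\le\varepsilon$ that works for $\varepsilon$ in Definition~\ref{def:diffuse} and has $\psi(\delta)\le\varepsilon$. By Lemma~\ref{lem:tight}, choose $t\in(0,1]$ such that $\pi_Y\{f_Y<t\}\le\delta/6$ in both cases, for large $n$. Put $\tau=t\delta/24$.

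\medskip\noindent\textit{Step 1: refining.}
Let $x\sim\nu_X$, and given $x$ let $y,z$ be independent with density $X(x,\cdot)/f_X(x)$. We claim that there are $r$, independent of $n$, and for large $n$ a partition $c_1$ of $X$ into $r$ parts, such that
\begin{equation}\label{eq:fine}
\max_j\pi_X\{c_1=j\}\le\tau\qquad\text{and}\qquad\Pr[c_1(y)=c_1(z)]\le\tau\,.
\end{equation}
For $X=W$, take the dyadic partition from Lemma~\ref{lem:label} with $\ell$ large. This works because $\pi$ and the law of $(y,z)$ are absolutely continuous. For $X=\hW_n$, choose $c_1:V(G_n)\to[r]$ uniformly at random. The points $y$ and $z$ belong to the same vertex with probability $\sum_v\nu_n(v)/d_v=1/D_n$, the sum being over non-isolated vertices. So the expectation of
\[
\sum_j\pi_n\{c_1=j\}^2+\Pr[c_1(y)=c_1(z)]
\]
is at most $2/r+\kappa_n+1/D_n$. This is below $\tau^2$ for large $r$ and $n$, which proves the claim.

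\medskip\noindent\textit{Step 2: encoding.}
Let $c=(c_0,c_1)$, whose $qr$ values we identify with $[qr]$, and let $(\alpha,\tilde\beta)$ be the quotient of its pair splitting. Then $\tilde\beta$ is the law of $(\{c(x),c(y)\},\{c(x),c(z)\})$. By \eqref{eq:fine}, $\tilde\beta(\cB)\le\tau$, and the law of $\zeta$ under $\tilde\beta$ is within $\tau$ of the law of $c$ under $\nu_X$. Distances between laws in this proof are total variation distances.

The number of colours does not depend on $n$ or $c_0$. By the hypothesis and \eqref{eq:tilde}, for large $n$ there is a splitting $(w'_a)_a$ of $Y$ whose quotient satisfies
\[
\|\alpha'-\alpha\|_1+\|\tilde\beta'-\tilde\beta\|_1\le\tau\,.
\]

\medskip\noindent\textit{Step 3: decoding.}
Where $f_Y(x)>0$, let $p_x(a)=f_{w'_a}(x)/f_Y(x)$ and $\theta(x)=(p_x\otimes p_x)(\cB)$, and let $c'(x)$ be the centre of $p_x$. Elsewhere give $c'$ a fixed value. If $Y=\hW_n$, then $c'$ is a vertex partition. We have $\tilde\beta'=\int p_x\otimes p_x\,d\nu_Y$, so $\int\theta\,d\nu_Y=\tilde\beta'(\cB)\le2\tau$. By Lemma~\ref{lem:centre}, the law of $\zeta$ under $\tilde\beta'$ is within $14\tau$ of the law of $c'$ under $\nu_Y$. Hence the laws of $c$ under $\nu_X$ and of $c'$ under $\nu_Y$ are within $16\tau\le\varepsilon$.

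It remains to compare the edge measures. Sample $(x,y,a)$ with density $w'_a(x,y)$. Then $(x,y)\sim\eta_Y$, $a\sim\alpha'$, and the conditional law of $a$ given $x$ is $p_x$. By Lemma~\ref{lem:centre} and $d\nu_Y=f_Y\,d\pi_Y$,
\[
\Pr[c'(x)\notin a]\le3\int\theta\,d\pi_Y\le3\Big(\frac{2\tau}t+\frac\delta6\Big)=\frac{3\delta}4\,.
\]
The same bound holds for $y$ by symmetry. For every class $u$, \eqref{eq:fine} gives $\alpha\{a:u\in a\}\le2\tau$, and so
\[
\pi_Y\{c'=u\}\le\alpha'\{a:u\in a\}+3\delta/4\le3\tau+3\delta/4\le\delta\,.
\]
By the choice of $\delta$, it follows that $\Pr[c'(x)=c'(y)]\le\varepsilon$ for large $n$.

Thus, with probability at least $1-3\varepsilon$, the values $c'(x)$ and $c'(y)$ are distinct elements of $a$, in which case $a=\{c'(x),c'(y)\}$. So the law of $\{c'(x),c'(y)\}$ under $\eta_Y$ is within $3\varepsilon+\tau\le4\varepsilon$ of $\alpha$, which is the law of $\{c(x),c(y)\}$ under $\eta_X$. Both edge measures are symmetric, so the same bound holds for the ordered pairs. The first coordinate of $c'$ is therefore a partition of $Y$ whose profile is within $2(4\varepsilon+\varepsilon)=10\varepsilon$ of the profile of $c_0$ in $\ell^1$.
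\end{proof}

\subsection{A Whitney theorem for graph limits}

\begin{theorem}\label{thm:whitney}
Let $W\in\cW$, and let $\{G_n\}_n$ be any graph sequence with $|E(L(G_n))|\to\infty$. Then
\[
L(G_n)\to\Lambda(W)\qquad\text{if and only if}\qquad\delta_\square(\hW_{G_n},W)\to0\,.
\]
In this case $\kappa_n\to0$.
\end{theorem}
\begin{proof}
Each of the two conditions implies that the profiles converge, by Lemmas~\ref{lem:decode} and~\ref{lem:cutprofile}. Convergence of the profiles implies both conditions and $\kappa_n\to0$, by Lemmas~\ref{lem:label} and~\ref{lem:forward}.
\end{proof}

To apply the theorem one need not compute the canonical scaling.

\begin{corollary}\label{cor:scaling}
Let $X_n$ be the kernel obtained from the adjacency matrix of $G_n$ using pixels of any side and height, which may depend on $n$. Suppose $\delta_\square(X_n,X)\to0$ for a non-zero kernel $X$, and $\|f_{X_n}\|_2\to\|f_X\|_2<\infty$. Then $H_n\to\Lambda(\widehat X)$.
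\end{corollary}
\begin{proof}
We have $\widehat X_n=\hW_n$, and the constants $a,b$ in \eqref{eq:normalize} for $X_n$ converge to those for $X$. A common scaling multiplies $\delta_\square$ by $a^2b$, and the scaling of a fixed kernel depends continuously on $(a,b)$ in $L^1$. Hence $\delta_\square(\hW_n,\widehat X)\to0$.
\end{proof}

This covers the classical, rescaled and stretched cut metrics, provided the second moment of the scaled degrees converges to that of the limit. For classical dense convergence this proviso is automatic, since the degree functions are bounded by $1$ and converge in $L^1$ after rearrangement.

\begin{corollary}\label{cor:unique}
Every $\Lambda(W)$ with $W\in\cW$ is a limit of line graphs. For $W,W'\in\cW$ we have $\Lambda(W)=\Lambda(W')$ if and only if $\delta_\square(W,W')=0$.
\end{corollary}
\begin{proof}
For large $T$, the kernel $W_T=\min(W,T)\one_{[0,T]^2}$ is a scaling of a non-zero classical graphon. Every classical graphon is the limit of a graph sequence \citep{LS06}, so $\widehat{W_T}$ is a limit of canonical graphons. By dominated convergence, $\widehat{W_T}\to W$ in $L^1$. A diagonal choice gives a sequence with $\sigma_n\to\infty$ and $\delta_\square(\hW_n,W)\to0$. Both claims follow by applying Theorem~\ref{thm:whitney} to this sequence, with $W$ and with $W'$.
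\end{proof}

\section{Graphs without the square-degree property}\label{sec:examples}

In each example of this section, the classical graphon of the line graphs is zero.

\subsection{Dense graphs}
If $G_n$ converges to a classical graphon $W\ne0$, extended by zero to $\R_+^2$, then $H_n\to\Lambda(\widehat W)$. By Corollary~\ref{cor:unique} this limit determines $W$ up to cut distance zero and the two scalings in \eqref{eq:normalize}. For example, $L(K_n)$ and $L(K_{n,n})$ converge to different limits.

\subsection{Erd\H{o}s--R\'enyi graphs}
Let $G_n\sim G(n,p_n)$ with $np_n\to\infty$, and form $X_n$ with pixels of side $1/n$ and height $1/p_n$. Chernoff's bound and a union bound over the $4^n$ pairs of vertex sets give $\|X_n-\one_{[0,1]^2}\|_\square\to0$ in probability. Also $\E\|f_{X_n}-\one_{[0,1]}\|_2^2=O(1/(np_n))$. By Corollary~\ref{cor:scaling}, $H_n\to\Lambda(\one_{[0,1]^2})$ in probability.

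\subsection{Power-law graphs}
Suppose $d_{(i)}/d_{(1)}\to i^{-\gamma}$ and $d_{(i)}\le Md_{(1)}i^{-\gamma}$ for all $i$, where $M$ is a constant and $1/2<\gamma\le1$. This corresponds to a degree exponent $1+1/\gamma\in[2,3)$. Put $Z=\sum_ii^{-2\gamma}$. As $\sigma\to\infty$, we have $d_{(1)}\to\infty$, and dominated convergence gives $\sigma^2/d_{(1)}^2\to Z$. As $\sum i^{-\gamma}$ diverges, $m/d_{(1)}\to\infty$. By Theorem~\ref{thm:clique},
\[
H_n\to C(\bm s,0)\qquad\text{with}\qquad s_i=i^{-\gamma}/\sqrt Z\,,
\]
and different exponents give different limits.

\subsection{Mixture graphs}
Let $G_n$ be the disjoint union of a dense part and a forest of stars, as in \citet{KO25}. Suppose the dense part has $n$ vertices and converges to $W\ne0$. Suppose the forest has $m_s=o(n^2)$ edges, and its $i$th largest star has $(z_i+o(1))m_s$ edges, with $\bm z\ne0$. Throughout the range $n\ll m_s\ll n^2$, the classical graphons of both $G_n$ and $H_n$ vanish \citep[Theorem 8.3]{KO24}. The quotients show a transition inside this range, at $n^{3/2}$.
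\begin{enumerate}
\item If $m_s=o(n^{3/2})$, the forest has $o(n^2)$ edges and contributes $o(n^3)$ to $\sum d_v^2$. Corollary~\ref{cor:scaling}, with pixels of side $1/n$ and height $1$, gives $H_n\to\Lambda(\widehat W)$.
\item If $m_s/n^{3/2}\to\infty$, the dense part contributes at most $n^3=o(m_s^2)$ to $\sigma^2$. So $\sigma\sim\|\bm z\|_2\,m_s=o(m)$, and Theorem~\ref{thm:clique} gives $H_n\to C(\bm z/\|\bm z\|_2,0)$.
\end{enumerate}

\section{Further questions}\label{sec:questions}

We have characterized convergence to two families of limits, and these do not exhaust the limits of line graphs. Cycles converge to neither family, because they have no hubs and $D_n$ is bounded.

Outside the two families a limit can forget basic features of the original graphs. Consider $n$ disjoint copies of $K_{n+1}$ and $n$ disjoint copies of $K_{n,n}$. Both graphs are $n$-regular, so by \eqref{eq:tilde} each quotient of their line graphs is within $2/n$ of the convex hull of the pairs $(p,p\otimes p)$. Colouring each component at random, with its own distribution $p$, approximates every point of this hull. The two sequences of line graphs therefore have the same limit, although the second graph is bipartite and every cut of the first misses almost half of its edges. So Theorem~\ref{thm:whitney} does not extend to arbitrary limits. Which other limits determine the structure of the original graphs?

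A second question concerns mixtures with $m_s$ of order $n^{3/2}$, where the hubs and the dense part each carry a positive share of the edges of the line graph. We expect a common generalization of Theorems~\ref{thm:clique} and~\ref{thm:whitney} for pairs $(\bm s,W)$ with $\sum s_i^2+\int f_W^2=1$, but we have not proved it.

\end{document}
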